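# Exact extraction of individual communities in geometric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic block model, a community can be recovered exactly, even when the others cannot, as soon as its Chernoff–Hellinger (CH) divergence from each other community exceeds one. We show that this criterion fails in the Geometric Hidden Community Model. The neighbors of a vertex lie close together and rely on common witnesses, so one hole in a single community can make all their labels unreadable at once. In dimension $d\ge2$, and for arbitrary measurable edge-weight distributions of finite range, we determine the sharp threshold and the optimal error exponent for recovering any partition of the communities. Both are given by a variational problem and are attained in polynomial time. We solve this problem for a model with three communities. There the threshold exceeds the CH prediction by an unbounded factor, and the maximum a posteriori labeling does not attain it.

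## 1. Introduction

The communities of a network are rarely all equally easy to find, and often only one of them is of interest. For the Stochastic Block Model (SBM) with logarithmic degrees and positive connection rates, Abbe and Sandon [2] determined which communities can be found without error. A partition of the communities is exactly recoverable if and only if any two communities in different parts have Chernoff–Hellinger (CH) divergence at least one. Confusion among the remaining communities therefore never prevents the extraction of a given one. A genie that reveals every label except the one being estimated does not move the threshold.

We consider the Geometric Hidden Community Model (GHCM) of Gaudio, Guan, Niu and Wei [8], in the distance-dependent form of Gaudio and Jin [9]. Hoeneveld, Otto and Sala [11] analyze this model through *witnesses*: a community is a witness for the pair $a,b$ if it interacts differently with $a$ and with $b$. A witness may be useless unless its own label is known, and finding that label takes further witnesses. When all labels are sought, the witnesses must be identified anyway. When only one community is sought, a new question arises: *When can a community be recovered exactly although its witnesses cannot?*

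Our answer has two parts.

- **A sharp threshold for every partition.** We define a divergence $\Gamma_{ab}$ as the least cost of a local configuration in which a vertex of community $a$ passes for one of community $b$. It gives the exact-recovery threshold of every partition of the communities and, below the threshold, the exponent of the optimal number of errors. One polynomial-time algorithm is optimal for all partitions simultaneously. No distinctness, witness-connectivity or bounded-likelihood assumption is needed.

- **Failure of the CH criterion.** The divergence $\Gamma_{ab}$ can be arbitrarily smaller than the CH divergence, already for three communities with Bernoulli edges. We compute it exactly in such a model. We also show that the maximum a posteriori (MAP) labeling is strictly suboptimal there.

The reason is geometric. In the SBM, the $\Theta(\log n)$ neighbors of a vertex have nearly disjoint neighborhoods, so it is superpolynomially unlikely that a positive fraction of them are unreadable. In the GHCM their neighborhoods overlap. A hole of volume $O(\log n)$ in one community has polynomial probability and can affect all of them.

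For recovery of *all* labels our threshold reduces to the CH threshold, which explains why the effect does not appear in earlier work. The CH criterion also remains valid for every partition under the witness-connectivity condition of [11]. Some condition of this kind is thus needed for the CH criterion to govern extraction, although it is not needed for full recovery in dimension $d\ge 2$.

**Related Work.** Exact recovery of all labels in spatial block models was studied by Abbe, Baccelli and Sankararaman [1]. Sharp thresholds were obtained for two symmetric communities in [10], for one-dimensional kernels in [3], and for the GHCM under distinctness assumptions in [8, 9]. Gaudio and Guan [7] removed distinctness for two communities. They also pointed out that three or more communities may depend on one another for their identification. The closest work is [11], which treats any number of communities under witness connectivity and two further assumptions. To our knowledge, recovery of a partition of the communities has not been studied in these models.

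Our algorithm borrows from El Alaoui [5] the idea of sampling local posteriors and synchronizing them on overlaps. The extreme-point argument in the proof of Theorem 6 is familiar from the connectivity theory of random geometric graphs [13].

## 2. Model and Main Results

Throughout, $L:=\log n$. We use the model of [9, 11] with all lengths divided by $L^{1/d}$. We write $B_s$ for the ball of radius $s$ about the origin, $\nu_d:=|B_1|$, and "whp" for "with probability $1-o(1)$".

**Definition 1 (GHCM).** Fix $d\ge1$, $\lambda,r>0$, a set $Z$ of $k\ge2$ labels, and a prior $\pi$ on $Z$ with $\pi_{\min}>0$. For $a,b\in Z$ and $y\ge0$, let $P_{ab}(y)=P_{ba}(y)$ be a probability distribution on a space $\mathbb X$. It has a density $p_{ab}(\cdot\,;y)$ with respect to a $\sigma$-finite measure $\mu$, jointly measurable in both arguments. For $y>r$, all $P_{ab}(y)$ equal one fixed distribution. The graph $G$ is sampled as follows.

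1. The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the $d$-dimensional cubic torus of volume $n/L$.
2. The labels $\sigma^*(v)$ are independent with distribution $\pi$.
3. Given these, the weights $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$ are independent.

The locations, weights and parameters are observed. For $x\in\mathbb R^d$ we write $P_{ab}(x)$ for $P_{ab}(\|x\|)$.

As in [8, 9], a permutation $\omega$ of $Z$ is *permissible* if it preserves $\pi$ and $P_{\omega(a)\omega(b)}(y)=P_{ab}(y)$ for all $a,b$ and a.e. $y$. These permutations form a group $\Omega$.

**Definition 2 (Recovery of a partition).** A partition of the communities is a non-constant map $f:Z\to F$. The error of an estimator $\hat f:V\to F$ is
$$\operatorname{err}_f(\hat f):=\min_{\omega\in\Omega}\big|\{v\in V:\hat f(v)\ne f(\omega(\sigma^*(v)))\}\big|.$$
The estimator *recovers $f$ exactly* if $\operatorname{err}_f(\hat f)=0$ whp. *Extracting* community $a$ means exactly recovering the indicator of $\{a\}$.

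For finite measures $P,Q$ with densities $p,q$ and for $t\in(0,1)$, put $\phi_t(P,Q):=\int p^tq^{1-t}\,d\mu$. The CH divergence and the *witness volume* of a pair $a\neq b$ are
$$\mathrm{CH}_{ab}:=\sup_{0<t<1}\int_{\mathbb R^d}\Big(1-\sum_{c}\pi_c\,\phi_t\big(P_{ac}(x),P_{bc}(x)\big)\Big)dx,$$
$$w_{ab}:=\sum_c\pi_c\,\big|\{x\in\mathbb R^d:P_{ac}(x)\ne P_{bc}(x)\}\big|.$$
In the notation of [11], $\mathrm{CH}_{ab}=\nu_dr^dD_+(P_a\|P_b)$. Put $w_{\min}:=\min_{a\ne b}w_{ab}$ and note that
$$\mathrm{CH}_{ab}\le w_{ab}\le\nu_dr^d.\tag{1}$$

**Assumption 1 (No twins).** $w_{\min}>0$.

If $w_{ab}=0$, then $a$ and $b$ can be merged without changing the distribution of $G$.

**Assumption 2 (Dimension).** Either $d\ge2$, or $d=1$ and $\Omega=\{\mathrm{id}\}$.

We now define the new divergence. View a set $S\subseteq Z\times Z$ as a bipartite graph between two copies of $Z$. A *class* of $S$ is a connected component with at least one edge. We write it as $(C,C')$, where $C$ and $C'$ are its left and right vertex sets. Let
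$$\Psi^{ab}_t(S,x):=\sum_{(C,C')\text{ class of }S}\phi_t\Big(\sum_{c\in C}\pi_cP_{ac}(x),\ \sum_{c\in C'}\pi_cP_{bc}(x)\Big)\in[0,1].$$
Let $\Delta$ be the diagonal of $Z\times Z$.

**Definition 3 (Disguise).** A *field* on a Borel set $\mathcal D\subseteq\mathbb R^d$ is a measurable map $x\mapsto U_x\subseteq Z\times Z$. It is *consistent* if for a.e. $(x,y)\in\mathcal D^2$,
$$P_{cj}(x-y)=P_{c'j'}(x-y)\qquad\text{for all }(c,c')\in U_x,\ (j,j')\in U_y.\tag{2}$$
Its *cost* for the pair $a\ne b$ is
$$J_{ab}(U):=\sup_{0<t<1}\int_{\mathcal D}\big(1-\Psi^{ab}_t(U_x,x)\big)\,dx.$$
A *disguise* is a consistent field on $\mathbb R^d$ with $U_x=\Delta$ outside a bounded set. We put
$$\Gamma_{ab}:=\inf_{U\text{ disguise}}J_{ab}(U),\qquad\Gamma(f):=\min_{f(a)\ne f(b)}\Gamma_{ab}.$$

A disguise describes two explanations of the same graph, in which a vertex at the origin has label $a$ and $b$ respectively. If $(c,c')\in U_x$, then a vertex at $x$ may have label $c$ in the first explanation and $c'$ in the second. Condition (2) says that the edges among such vertices cannot separate the two explanations. A label that belongs to no class must be absent at $x$, which has a cost. Labels within a class cannot be told apart, so the origin sees only their mixture.

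Transposing $U$ shows that $\Gamma_{ab}=\Gamma_{ba}$. Applying $\omega\in\Omega$ to both coordinates shows that $\Gamma_{\omega(a)\omega(b)}=\Gamma_{ab}$.

The next two theorems are our main result.

**Theorem 4 (Achievability).** *Let Assumptions 1 and 2 hold. Whp Algorithm A below runs in polynomial time. Its output $\hat\sigma:V\to Z$ satisfies, for every partition $f$ and every $\epsilon>0$,*
$$\operatorname{err}_f(f\circ\hat\sigma)\le n^{1-\lambda\Gamma(f)+\epsilon}\qquad\text{whp}.$$
*In particular, it exactly recovers every $f$ with $\lambda\Gamma(f)>1$.*

**Theorem 5 (Impossibility).** *Let $d\ge1$ and $\lambda\Gamma(f)<1$. For every estimator $\hat f$ and every $\epsilon>0$,*
$$\operatorname{err}_f(\hat f)\ge n^{1-\lambda\Gamma(f)-\epsilon}\qquad\text{whp}.$$

Away from equality, the finest recoverable partition thus consists of the components of the graph on $Z$ that joins $a$ and $b$ when $\lambda\Gamma_{ab}<1$. The next result shows when this agrees with the CH criterion.

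**Theorem 6 (Comparison).** *For all $a\ne b$,*
$$\min\{\mathrm{CH}_{ab},w_{\min}\}\le\Gamma_{ab}\le\mathrm{CH}_{ab}.$$

Together with (1), this immediately gives the following.

**Corollary 7.**

1. *We have $\min_{a\ne b}\Gamma_{ab}=\min_{a\ne b}\mathrm{CH}_{ab}$. Hence, under Assumptions 1 and 2, Algorithm A recovers all labels whenever $\lambda\min_{a\ne b}\mathrm{CH}_{ab}>1$.*
2. *If $P_{ac}(y)\ne P_{bc}(y)$ for all $a\ne b$, all $c$ and a.e. $y\le r$, then $\Gamma_{ab}=\mathrm{CH}_{ab}$ for all $a\ne b$.*
3. *If $\lambda w_{\min}>1$, then $\lambda\Gamma_{ab}-1$ and $\lambda\mathrm{CH}_{ab}-1$ have the same sign for all $a\ne b$.*

As a by-product, part 1 gives full recovery in dimension $d\ge2$ without the three assumptions of [11], by a different algorithm.

Part 3 applies under the witness-connectivity condition [11, Assumption 1]. That condition provides each pair with a distance interval of length $\ell$ whose witnesses have total prior at least $\pi_{\rm wit}$, where $\lambda\nu_d\ell^d\pi_{\rm wit}>1$. An annulus of width $\ell$ has volume at least $\nu_d\ell^d$, so $\lambda w_{\min}>1$.

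## 3. Exact Recovery Algorithm

The algorithms of [8, 9, 11] end with a refinement step that treats the estimated labels of the neighbors as true. In our regime most neighbors of a vertex may be unreadable, so we average over their labels instead.

Let $R$ be the constant fixed in (6) below. Put $W:=[-R,R]^d$ and $V_u:=V\cap(u+W)$. We call $u+W$ the *window* of $u$.

---

**Algorithm A** Sample and Align

**Input:** A graph $G$ sampled from the GHCM.
**Output:** A labeling $\hat\sigma:V\to Z$.

**Phase I (Sampling):**

1. For each $u\in V$, draw a labeling $\sigma_u:V_u\to Z$ with probability proportional to
$$\prod_{v\in V_u}\pi_{\sigma_u(v)}\prod_{\{v,v'\}\subseteq V_u}p_{\sigma_u(v)\sigma_u(v')}(X_{vv'};\|v-v'\|).$$

**Phase II (Alignment):**

2. Join $u,u'\in V$ if $\|u-u'\|_\infty\le R$. Choose a spanning tree with root $u_0$. If there is none, return any labeling.
3. Set $\tilde\sigma_{u_0}:=\sigma_{u_0}$.
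4. Visit the other vertices $u'$ from the root outwards. If $u$ is the parent of $u'$, set $\tilde\sigma_{u'}:=\omega\circ\sigma_{u'}$, where $\omega\in\Omega$ minimizes the number of disagreements with $\tilde\sigma_u$ on $V_u\cap V_{u'}$.
5. Return $\hat\sigma(u):=\tilde\sigma_u(u)$ for $u\in V$.

---

Whp every window contains $O(\log n)$ vertices, so Phase I can enumerate its $n^{O(1)}$ labelings. Here evaluating a density counts as one operation. The degree of the polynomial depends on the model.

## 4. Proof Sketch

We outline the proofs of Theorems 4 and 5. Full proofs are in the Appendix.

**Sampling.** We compare the true labeling of a window with a posterior sample. The label pairs that occur frequently near $x$ define a random field. If this field is far from consistent, then the two labelings disagree about the distributions of order $L^2$ edges, which is superpolynomially unlikely. A fixed field $U$ occurs together with a confusion of $a$ and $b$ at the center with probability at most about $n^{-\lambda J_{ab}(U)}$. To obtain this bound we sum over the labels within each class *before* applying Hölder's inequality. This produces the mixtures in $\Psi$.

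**Rigidity.** A window has no boundary condition, so its field need not be a disguise. We show that a consistent field of bounded cost follows one permissible permutation outside a set whose volume is bounded independently of $R$. It does so in particular on a shell around the center. Cutting along the shell turns it into a disguise without raising its cost. A weak compactness argument extends this to nearly consistent fields.

**Alignment.** By rigidity, each sample agrees with a permissible relabeling of the truth on all but $ML$ vertices, where $M$ does not depend on $R$. For large $R$, the overlap of two windows then determines their relative permutation.

**Impossibility.** Given a disguise, we simulate the graph near a vertex from a marked Poisson process that records only classes and edges to that vertex. The Chernoff exponent of this process is the cost of the disguise. The torus contains $\Theta(n/L)$ independent copies of this testing problem.

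## 5. An Explicit Example

We consider two communities that can be distinguished only through a third. Let $Z=\{0,+,-\}$, $\pi_0=\alpha\in(0,1)$, $\pi_\pm=(1-\alpha)/2$ and $p\in(\frac12,1)$. For $y\le r$ put
$$P_{0+}(y)=\operatorname{Ber}(p),\qquad P_{0-}(y)=\operatorname{Ber}(1-p),\qquad P_{ab}(y)=\operatorname{Ber}(\tfrac12)\ \text{ for all other pairs}.\tag{3}$$
Here $\Omega=\{\mathrm{id}\}$, so Assumptions 1 and 2 hold in every dimension. With $\varphi(t):=2^{t-1}(p^t+(1-p)^t)$ we have $\mathrm{CH}_{0\pm}=\nu_dr^dD$, where
$$D:=\sup_{0<t<1}\big[\alpha(1-\varphi(1-t))+(1-\alpha)(1-\varphi(t))\big]\ge1-\varphi(\tfrac12)>0.$$
The CH criterion thus predicts that community $0$ can be extracted at an intensity that stays bounded as $\alpha\to0$.

**Theorem 8.** *In the model (3), for all $d$, $\alpha$ and $p$,*
$$\Gamma_{0+}=\Gamma_{0-}=\nu_dr^d\min\{D,\,2^d\alpha\}.$$

A vertex of community $0$ is recognized because its edges correlate with the signs of its neighbors. If no other vertex of community $0$ lies within distance $2r$, those signs are unknown and its edges look like fair coins. In this model witness connectivity reads $\lambda\nu_dr^d\alpha>1$ for $d\ge2$. The new condition $\lambda\nu_d(2r)^d\alpha>1$ is the same inequality with the radius doubled, and it is an information-theoretic barrier.

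Inside such a hole, the MAP labeling can invent a vertex of community $0$ and choose the signs around it to fit. It does so before the hole reaches radius $2r$. Put
$$\theta_p:=\frac{-\log(4p(1-p))}{\log(p/(1-p))}\in(0,1).$$

**Proposition 9.** *In the model (3), suppose that $\lambda\nu_dr^d\alpha\,(1+\theta_p^{1/d})^d<1$. Then whp no maximizer of the posterior over all labelings has the correct community $0$.*

For $\alpha\le2^{-d}D$, the MAP labeling therefore needs strictly more intensity than Algorithm A. Since $\theta_p\to0$ as $p\to\frac12$, our lower bound on the ratio approaches $2^d$. The table evaluates the formulas for $d=2$, $p=0.9$ and $\alpha=10^{-3}$.

| Condition | Critical value of $\lambda\nu_dr^d$ |
|---|---|
| CH prediction for extracting community $0$ | about $9.4$ |
| Extraction of community $0$ | $250$ |
| Extraction of community $0$ by the MAP labeling | at least $353$ |
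| Witness connectivity | $1000$ |
| Recovery of all labels | $2500$ |

*Remark.* The model (3) has bounded likelihood ratios, but it violates the initialization assumption [11, Assumption 2]. The gap persists under both assumptions. Take $Z=\{a,b,+,-\}$ with $\pi_a=\pi_b=\alpha/2$ and $\pi_+=\pi_-$, and let $0<s<r$.

- For $y\le s$, use $\operatorname{Ber}(p)$ within communities and $\operatorname{Ber}(1-p)$ between them.
- For $s<y\le r$, let $P_{a+}=P_{b-}=\operatorname{Ber}(p)$ and $P_{a-}=P_{b+}=\operatorname{Ber}(1-p)$, and use $\operatorname{Ber}(\frac12)$ otherwise.

Consider the field equal to $\{(+,-),(-,+)\}$ on $B_r$, to $\emptyset$ on $B_{r+s}\setminus B_r$, to $\{(+,+),(-,-)\}$ on $B_{2r}\setminus B_{r+s}$, and to $\Delta$ elsewhere. It is a disguise, and it gives $\Gamma_{ab}\le\alpha|B_{2r}|+|B_{r+s}\setminus B_r|$. This tends to $0$ with $\alpha$ and $s$, while $\mathrm{CH}_{ab}$ does not.

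## 6. Discussion and Open Problems

The genie-aided estimator gives the right threshold for the hardest pair of communities in the GHCM, but not for every pair. An easy pair can be confused through a collective change of its witnesses. The divergence $\Gamma_{ab}$ accounts for all such changes.

Our results leave two cases open. One is the critical case $\lambda\Gamma(f)=1$. The other is achievability for $d=1$ with nontrivial $\Omega$. There an interface between two permissible permutations has finite cost, so further obstructions occur, as in [9, Theorem 1].

Algorithm A is much slower than propagation. We do not know whether $\Gamma$ can be attained in nearly linear time, for example by propagating distributions over labels. We also do not know the complexity of computing $\Gamma_{ab}$ as a function of $k$.

## AI statement

This paper was written by an AI system. Its proofs have not been checked by a human or by a proof assistant.

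## Appendix A. Preliminaries

Let $V$ be a Poisson process of intensity $\vartheta$ on a set $\mathcal D$ of finite volume. We use the Mecke equation and the generating functional [12]. For measurable $F\ge0$ and bounded measurable $g\ge0$, they state that
$$\mathbb E\sum_{v\in V}F(v,V)=\vartheta\int_{\mathcal D}\mathbb EF(x,V\cup\{x\})\,dx,\qquad\mathbb E\prod_{v\in V}g(v)=\exp\Big(-\vartheta\int_{\mathcal D}(1-g)\Big).$$
For a Poisson variable $Y$, Markov's inequality applied to $e^{\pm Y}$ gives
$$\mathbb P(Y\ge y)\le e^{2\mathbb EY-y},\qquad\mathbb P(Y\le y)\le e^{y-\mathbb EY/2}.\tag{4}$$

For $S\subseteq Z\times Z$ and a field $U$ on $\mathcal D$, put
$$\psi_t(S):=\sum_{(C,C')\text{ class of }S}\pi(C)^t\pi(C')^{1-t},\qquad J_0(U):=\int_{\mathcal D}\big(1-\psi_{1/2}(U_x)\big)\,dx.$$
Call $S$ *balanced* if $\psi_{1/2}(S)=1$.

**Lemma 10.** *We have $0\le\Psi^{ab}_t(S,x)\le\psi_t(S)\le1$, and both functions are nondecreasing in $S$. If $S$ is balanced, then its classes cover both copies of $Z$, and each class satisfies $\pi(C)=\pi(C')$.*

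*Proof.* Hölder's inequality gives $\phi_t(P,Q)\le P(\mathbb X)^tQ(\mathbb X)^{1-t}$, hence $\Psi\le\psi$. It also gives $\sum_i\phi_t(P_i,Q_i)\le\phi_t(\sum_iP_i,\sum_iQ_i)$. If $S\subseteq S'$, then each class of $S$ lies in a class of $S'$, and distinct classes are disjoint. Monotonicity follows. Finally,
$$\psi_t(S)\le\sum_{(C,C')}\big(t\pi(C)+(1-t)\pi(C')\big)\le1,$$
and the last claim is the equality case. ∎

The *overlap* of two probability measures is $\|P\wedge Q\|:=\int\min(p,q)\,d\mu$. It cannot decrease when one Markov kernel is applied to both measures. The following bound is due to Chernoff [4]. We include the proof because our measures need not have the same support.

**Lemma 11.** *If the probability measures $P,Q$ are not mutually singular, then*
$$\liminf_{N\to\infty}\tfrac1N\log\|P^{\otimes N}\wedge Q^{\otimes N}\|\ge\log\inf_{0<t<1}\phi_t(P,Q).$$

*Proof.* Let $E_T:=\{p,q>0,\ |\log(p/q)|\le T\}$ and $F_T(t):=\int_{E_T}p^tq^{1-t}\,d\mu$. Since $p^tq^{1-t}\le p+q$, we have $F_T(t)\to\phi_t(P,Q)$ uniformly on $(0,1)$ as $T\to\infty$.

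Fix a large $T$, and let $t$ minimize $F_T$ on $[0,1]$. Let $S_N$ be the sum of $\log(p/q)$ over $N$ independent samples from the density $\mathbf 1_{E_T}p^tq^{1-t}/F_T(t)$. Then
$$\|P^{\otimes N}\wedge Q^{\otimes N}\|\ge F_T(t)^N\,\mathbb E\exp\big(\min\{(1-t)S_N,-tS_N\}\big).$$
Now $S_N/N\to F_T'(t)/F_T(t)$. This limit is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. In each case the minimum is $o(N)$ in probability. Let $T\to\infty$. ∎

## Appendix B. Rigidity of consistent fields

In Appendices B–D, Assumptions 1 and 2 are in force. For a permutation $\omega$ put $\Delta_\omega:=\{(c,\omega(c)):c\in Z\}$. Given a consistent field, call $x$ *typical* if (2) holds for a.e. $y$. Almost every point is typical. Let $\mathcal N$ denote the set of $x$ at which $U_x$ is not balanced.

**Lemma 12 (Rigidity in a cube).** *Let $Q$ be a translate of $[-r,r]^d$. There is $\epsilon_0\in(0,|Q|/2)$, depending only on the model, with the following property. If $U$ is consistent on $Q$ and $|\mathcal N|\le\epsilon_0$, then there is $\omega\in\Omega$ such that $U_x\subseteq\Delta_\omega$ for a.e. $x\in Q$, with equality for a.e. $x\notin\mathcal N$.*

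*Proof.* Write $d_{\rm TV}\le1$ for the total variation distance. For $x\in Q$, the set $Q-x$ contains an orthant of $B_r$. The distributions are radial, so Assumption 1 gives $\kappa>0$ such that
$$\int_Q\max_cd_{\rm TV}\big(P_{ac}(x-y),P_{bc}(x-y)\big)\,dy\ge\kappa\qquad\text{for all }a\ne b,\ x\in Q.\tag{5}$$
After subtracting the density used beyond distance $r$, each $p_{ac}$ lies in $L^1(\mathbb X\times\mathbb R^d)$. Translations are continuous in this space. Hence there is $\eta_0>0$ such that
$$\int_{\mathbb R^d}\max_{a,c}d_{\rm TV}\big(P_{ac}(x-y),P_{ac}(x'-y)\big)\,dy\le\kappa/4\qquad\text{if }\|x-x'\|\le\eta_0.$$

Take $\epsilon_0<\kappa/2$. Let $x,x'$ be typical with $\|x-x'\|\le\eta_0$, and let $(a,a')\in U_x$ and $(b,b')\in U_{x'}$. We claim that $a=b$ if and only if $a'=b'$.

Suppose that $a'=b'$. For $y\notin\mathcal N$, every $c$ has a partner $c'$ with $(c,c')\in U_y$. For a.e. such $y$, consistency gives
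$$P_{ac}(x-y)=P_{a'c'}(x-y),\qquad P_{bc}(x'-y)=P_{a'c'}(x'-y).$$
By the triangle inequality, the integral in (5) is at most $|\mathcal N|+\kappa/2<\kappa$. Hence $a=b$. The converse is symmetric.

Taking $x'=x\notin\mathcal N$ and using Lemma 10, we see that $U_x=\Delta_{\omega_x}$ for a permutation $\omega_x$ that preserves $\pi$. The claim then gives $U_{x'}\subseteq\Delta_{\omega_x}$ for all typical $x'$ within distance $\eta_0$ of $x$.

Divide $Q$ into congruent subcubes of diameter at most $\eta_0/2$, and take $\epsilon_0$ smaller than their volume. Each subcube contains a typical point outside $\mathcal N$. Such points in equal or touching subcubes have the same permutation. So a single $\omega$ satisfies $U_x\subseteq\Delta_\omega$ for all typical $x$, with equality off $\mathcal N$.

It follows that $P_{ab}(x-y)=P_{\omega(a)\omega(b)}(x-y)$ for all $a,b$ and a.e. $(x,y)\in(Q\setminus\mathcal N)^2$. If a permutation $\omega\notin\Omega$ preserves $\pi$, this identity fails on a subset of $Q^2$ of some measure $m_\omega>0$. Taking $2|Q|\epsilon_0<m_\omega$ for all such permutations forces $\omega\in\Omega$. ∎

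**Lemma 13 (Rigidity in a window).** *For every $K>0$ there are $M_0$ and $m_0$ with the following property. Let $R=(m+1)r$ for an integer $m\ge m_0$, and let $U$ be a consistent field on $W=[-R,R]^d$ with $J_0(U)\le K$. Then there is $\omega\in\Omega$ such that*

1. *$|\{x\in W:U_x\not\subseteq\Delta_\omega\}|\le M_0$;*
2. *if $\omega=\mathrm{id}$, then $J_{ab}(U)\ge\Gamma_{ab}$ for all $a\ne b$.*

*Proof.* Let $g_0>0$ be the minimum of $1-\psi_{1/2}(S)$ over unbalanced $S$. Then $|\mathcal N|\le K/g_0$. The cubes $Q_z:=rz+[-r,r]^d$, for $z\in\{-m,\dots,m\}^d$, cover $W$, and a.e. point lies in at most $2^d$ of them. Call $z$ *bad* if $|\mathcal N\cap Q_z|>\epsilon_0$, and *good* otherwise. There are at most $\beta:=2^dK/(g_0\epsilon_0)$ bad sites.

Lemma 12 assigns a permutation $\omega_z\in\Omega$ to each good site. The cubes of two nearest neighbors overlap in volume $|Q|/2>\epsilon_0$. So good nearest neighbors have the same permutation.

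Call an integer $i\in[-m,m]$ *clean* if no bad site has a coordinate equal to $i$ or $-i$. At most $2d\beta$ integers are not clean. Take $m_0>2d\beta$, so that some $i\ge1$ is clean. Let $\mathcal H$ be the set of sites with at least one clean coordinate. All of them are good.

The set $\mathcal H$ is a union of lattice hyperplanes, with at least one in each coordinate direction. If $d\ge2$, hyperplanes in different directions meet, so $\mathcal H$ is connected. Hence $\omega_z$ takes a single value $\omega$ on $\mathcal H$. If $d=1$, this holds because $\Omega$ is trivial. At most $(2d\beta)^d$ sites lie outside $\mathcal H$, which proves part 1 with $M_0:=(4d\beta r)^d$.

Suppose that $\omega=\mathrm{id}$, and let $i\ge1$ be clean. All sites with $\|z\|_\infty=i$ belong to $\mathcal H$. So $U_x\subseteq\Delta$ a.e. on the shell $(i-1)r\le\|x\|_\infty\le ir$. Let $\tilde U$ equal $U$ on $[-ir,ir]^d$ and $\Delta$ elsewhere. A point of this cube within distance $r$ of its complement lies in the shell, so $\tilde U$ is a disguise. The cube contains $B_r$, and $\Psi^{ab}_t(\Delta,x)=1$ outside $B_r$. Therefore $\Gamma_{ab}\le J_{ab}(\tilde U)\le J_{ab}(U)$. ∎

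For label pairs $\mathbf c=(c,c')$ and $\mathbf j=(j,j')$ and a field $U$ on $W$, put
$$h_{\mathbf c\mathbf j}(x):=1-\phi_{1/2}\big(P_{cj}(x),P_{c'j'}(x)\big),\qquad\mathcal E(U):=\iint_{W^2}\sum_{\mathbf c\in U_x}\sum_{\mathbf j\in U_y}h_{\mathbf c\mathbf j}(x-y)\,dx\,dy.$$
Then $U$ is consistent if and only if $\mathcal E(U)=0$.

**Lemma 14 (Stability).** *Fix $K$ and $R$ as in Lemma 13, and let $\epsilon>0$. There is $\zeta>0$ such that every field $U$ on $W$ with $\mathcal E(U)\le\zeta$ and $J_0(U)\le K$ satisfies the conclusion of Lemma 13, with $M_0+1$ in place of $M_0$ and $\Gamma_{ab}-\epsilon$ in place of $\Gamma_{ab}$.*

*Proof.* Otherwise there are counterexamples $U^i$ with $\mathcal E(U^i)\to0$. Along a subsequence, for each $S\subseteq Z\times Z$, the function $x\mapsto\mathbf 1\{U^i_x=S\}$ converges weakly in $L^2(W)$ to some $\theta_S\ge0$. We have $\sum_S\theta_S=1$ a.e. Define
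$$U_x:=\bigcup\{S:\theta_S(x)>0\}.$$
The products $\mathbf 1\{U^i_x=S\}\mathbf 1\{U^i_y=S'\}$ converge weakly in $L^2(W^2)$ to $\theta_S(x)\theta_{S'}(y)$. Hence
$$\iint_{W^2}\theta_S(x)\theta_{S'}(y)\,h_{\mathbf c\mathbf j}(x-y)\,dx\,dy=0\qquad\text{for }\mathbf c\in S,\ \mathbf j\in S',$$
and so $U$ is consistent. By the monotonicity in Lemma 10, for each $t$,
$$\int_W\big(1-\Psi^{ab}_t(U_x,x)\big)dx\le\int_W\sum_S\theta_S(x)\big(1-\Psi^{ab}_t(S,x)\big)dx=\lim_i\int_W\big(1-\Psi^{ab}_t(U^i_x,x)\big)dx.$$
Thus $J_{ab}(U)\le\liminf_iJ_{ab}(U^i)$. In the same way $J_0(U)\le K$. Let $\omega$ be given by Lemma 13 for $U$. Then
$$\lim_i|\{x:U^i_x\not\subseteq\Delta_\omega\}|=\int_W\sum_{S\not\subseteq\Delta_\omega}\theta_S\le|\{x:U_x\not\subseteq\Delta_\omega\}|\le M_0.$$
So for large $i$ the field $U^i$ satisfies the conclusion with this $\omega$, a contradiction. ∎

## Appendix C. Sampling on a window

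Let $K:=3/\lambda$, and take $M_0,m_0$ from Lemma 13. Fix
$$M:=2\lambda(M_0+1)+3,\qquad R:=(m+1)r\ \text{ with }\ m\ge m_0\ \text{ and }\ \lambda\pi_{\min}(R/3)^d\ge8M+4.\tag{6}$$

In this appendix the vertex set consists of a Poisson process $V_W$ of intensity $\lambda L$ on $W$, together with a vertex $o$ at the origin. Labels and weights are sampled as in Definition 1. Let $\sigma$ be the true labeling and $\sigma'$ a sample from the posterior. Write $d_H$ for the Hamming distance.

**Proposition 15.** *With probability at least $1-n^{-2+o(1)}$, some $\omega\in\Omega$ satisfies $d_H(\sigma',\omega\circ\sigma)\le ML$. Moreover, for $a\ne b$,*
$$\mathbb P\big(\sigma(o)=a,\ \sigma'(o)=b,\ d_H(\sigma,\sigma')\le ML\big)\le n^{-\min\{2,\lambda\Gamma_{ab}\}+o(1)}.$$

We prepare the proof with two lemmas. Given the locations, let $q_s$ be the joint density of the labeling $s$ and the weights. For a set $A$ of labelings put $q_A:=\sum_{s\in A}q_s$. For all sets $A,A'$ and all $t\in(0,1)$,
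$$\mathbb P(\sigma\in A,\ \sigma'\in A'\mid V_W)=\int\frac{q_Aq_{A'}}{\sum_sq_s}\le\int\min\{q_A,q_{A'}\}\le\int q_A^{\,t}\,q_{A'}^{\,1-t},\tag{7}$$
where the integrals run over all weights.

Let $\delta\in(0,1)$, and divide $W$ into cubic cells of side $\eta$. The *type* of $v\in V_W$ is $\mathbf c(v):=(\sigma(v),\sigma'(v))$. Define a random field $\mathbf U$ by letting $\mathbf U_x$ be the set of types that occur at least $\delta\eta^dL$ times in the cell of $x$. It takes a number of values that is bounded in $n$. Call $v\in V_W$ *stray* if $\mathbf c(v)\notin\mathbf U_v$. There are at most $k^2\delta|W|L$ stray vertices.

**Lemma 16 (Near consistency).** *For all $\delta\in(0,1)$ and $\zeta>0$ there is $\eta$ such that $\mathbb P(\mathcal E(\mathbf U)>\zeta)\le n^{-2+o(1)}$.*

*Proof.* Let $\xi>0$ and $C_0:=2\lambda|W|+2$. By (4), $|V_W|\le C_0L$ with probability at least $1-n^{-2}$. Put
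$$H:=\sum_{v\ne v'}h_{\mathbf c(v)\mathbf c(v')}(v-v'),$$
where the sum runs over ordered pairs in $V_W$. Apply (7) with singletons and $t=\frac12$. A given value of $(\sigma,\sigma')$ then has conditional probability at most $e^{-H/2}$, with $H$ evaluated at that value. Hence
$$\mathbb P\big(H>\xi L^2,\ |V_W|\le C_0L\big)\le k^{2C_0L+2}e^{-\xi L^2/2}=o(n^{-2}).$$

Each $h_{\mathbf c\mathbf j}$ vanishes outside $B_r$. Choose continuous, compactly supported functions $\tilde h_{\mathbf c\mathbf j}:\mathbb R^d\to[0,1]$ such that $g:=\max_{\mathbf c,\mathbf j}|h_{\mathbf c\mathbf j}-\tilde h_{\mathbf c\mathbf j}|$ satisfies $\int g\le\xi$ and $\lambda e^{3/\xi}\int g\le1$. Since $0\le g\le1$, we have $e^{3g/\xi}-1\le e^{3/\xi}g$. The Mecke equation, Markov's inequality and the generating functional give
$$\mathbb P\Big(\exists v\in V_W:\sum_{v'\ne v}g(v-v')>\xi L\Big)\le\lambda L|W|\,e^{-3L+L}=n^{-2+o(1)}.$$

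Choose $\eta$ so that each $\tilde h_{\mathbf c\mathbf j}(x-y)$ varies by at most $\xi$ on any product of two cells. Suppose that $\mathbf c\in\mathbf U$ on a cell $T$ and $\mathbf j\in\mathbf U$ on a cell $T'$. Each type occurs at least $\delta\eta^dL$ times in its cell, so
$$\delta^2L^2\iint_{T\times T'}\tilde h_{\mathbf c\mathbf j}(x-y)\,dx\,dy\le\sum_{v\in T:\,\mathbf c(v)=\mathbf c}\ \sum_{v'\in T':\,\mathbf c(v')=\mathbf j}\big(\tilde h_{\mathbf c\mathbf j}(v-v')+\xi\big).$$
Sum this over all such $T,T',\mathbf c,\mathbf j$. The right side is at most
$$H+\sum_{v\ne v'}g(v-v')+|V_W|+\xi|V_W|^2.$$
Outside the three exceptional events, we obtain
$$\mathcal E(\mathbf U)\le\delta^{-2}\big(\xi(1+C_0+C_0^2)+C_0/L\big)+k^4|W|\xi.$$
This is at most $\zeta$ if $\xi$ is small and $n$ is large. ∎

**Lemma 17 (Probability of a field).** *Put $\gamma:=\delta|W|(\lambda+k^2\log(1/\delta))$. For every fixed field $U$ on $W$ and all $a\ne b$,*
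$$\mathbb P(\mathbf U=U)\le n^{-\lambda J_0(U)+\gamma},\qquad\mathbb P\big(\mathbf U=U,\ \sigma(o)=a,\ \sigma'(o)=b\big)\le n^{-\lambda J_{ab}(U)+\gamma}.$$

*Proof.* We begin with the second bound. Condition on $V_W$. An *assignment* $\tau$ gives each $v\in V_W$ either a class $(C_v,C'_v)$ of $U_v$ or the symbol $*$. In the latter case put $C_v=C'_v=Z$. Let $|\tau|$ be the number of stars, and put
$$A_\tau:=\{s:s(o)=a,\ s(v)\in C_v\ \forall v\},\qquad A'_\tau:=\{s:s(o)=b,\ s(v)\in C'_v\ \forall v\}.$$
On the event in question, give each stray vertex a star, and give each other vertex the class containing its type. Then $(\sigma,\sigma')\in A_\tau\times A'_\tau$ and $|\tau|\le k^2\delta|W|L$.

Apply (7) to a fixed $\tau$. By Hölder's inequality, the right side can only grow if we first integrate $q_{A_\tau}$ and $q_{A'_\tau}$ over the weights not incident to $o$. The resulting densities are
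$$\pi_a\prod_v\sum_{c\in C_v}\pi_c\,p_{ac}(x_{ov};\|v\|)\qquad\text{and}\qquad\pi_b\prod_v\sum_{c\in C'_v}\pi_c\,p_{bc}(x_{ov};\|v\|).$$
Therefore
$$\mathbb P(\sigma\in A_\tau,\ \sigma'\in A'_\tau\mid V_W)\le\prod_v\phi_t\Big(\sum_{c\in C_v}\pi_cP_{ac}(v),\sum_{c\in C'_v}\pi_cP_{bc}(v)\Big).$$
The factors of starred vertices are at most $1$. Multiply by $\delta^{|\tau|-k^2\delta|W|L}$, which is at least $1$ for the relevant $\tau$, and sum over all $\tau$. The conditional probability of the event is then at most
$$\delta^{-k^2\delta|W|L}\prod_{v\in V_W}\big(\Psi^{ab}_t(U_v,v)+\delta\big).$$
By the generating functional, this has expectation
$$\exp\Big(\gamma L-\lambda L\int_W\big(1-\Psi^{ab}_t(U_x,x)\big)dx\Big).$$
Now optimize over $t$.

For the first bound, drop the constraints at $o$, integrate over all weights and take $t=\frac12$. This replaces $\Psi^{ab}_t$ by $\psi_{1/2}$. ∎

*Proof of Proposition 15.* Let $\epsilon\in(0,1)$. Take $\zeta$ from Lemma 14. Next take $\delta$ with $\gamma\le\epsilon$ and $k^2\delta|W|\le\frac12$. Then take $\eta$ from Lemma 16. Let $\mathcal G$ be the event that

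- $\mathcal E(\mathbf U)\le\zeta$ and $J_0(\mathbf U)\le K$;
- every union of cells of volume at most $M_0+1$ contains at most $(M-1)L$ points of $V_W$;
- every community has more than $2ML$ vertices.

The number of values of $\mathbf U$ and the number of unions of cells are bounded in $n$. So Lemmas 16 and 17, together with (4) and (6), give $\mathbb P(\mathcal G^c)\le n^{-2+o(1)}$.

On $\mathcal G$, let $\omega$ be given by Lemma 14 for $\mathbf U$. A vertex $v\ne o$ with $\sigma'(v)\ne\omega(\sigma(v))$ is either stray or lies in $\{x:\mathbf U_x\not\subseteq\Delta_\omega\}$. Hence, for large $n$,
$$d_H(\sigma',\omega\circ\sigma)\le L/2+(M-1)L+1\le ML.$$
This proves the first claim.

If also $d_H(\sigma,\sigma')\le ML$, then $d_H(\sigma,\omega\circ\sigma)\le2ML$. On $\mathcal G$ this forces $\omega=\mathrm{id}$, and so $J_{ab}(\mathbf U)\ge\Gamma_{ab}-\epsilon$. By Lemma 17, the probability in the second claim is at most $n^{-2+o(1)}+O(n^{-\lambda\Gamma_{ab}+(\lambda+1)\epsilon})$. Since $\epsilon$ is arbitrary and $M,R$ do not depend on it, the claim follows. ∎

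## Appendix D. Alignment

*Proof of Theorem 4.* For large $n$, tile the torus by congruent cubes with side in $[R/3,R/2]$. By (4) and (6), whp every tile contains more than $4ML$ vertices of each community, and $O(L)$ vertices in total.

On this event the running time is polynomial. Vertices in equal or touching tiles are joined in line 2, so the spanning tree exists. The windows of two joined vertices share a cube of side $R$, and hence a whole tile.

For large $n$, each window is isometric to $W$. By the Mecke equation and Proposition 15, whp every $u\in V$ has some $\omega_u\in\Omega$ with $d_H(\sigma_u,\omega_u\circ\sigma^*)\le ML$ on $V_u$. Put $\omega_0:=\omega_{u_0}$. We claim that
$$\tilde\sigma_u=\omega_0\,\omega_u^{-1}\circ\sigma_u\qquad\text{for all }u\in V.$$

This holds at the root. Suppose that it holds for the parent $u$ of $u'$. Then $\tilde\sigma_u$ differs from $\omega_0\circ\sigma^*$ in at most $ML$ places. The choice $\omega=\omega_0\omega_{u'}^{-1}$ in line 4 gives at most $2ML$ disagreements. For any other choice, $\omega\omega_{u'}$ and $\omega_0$ differ on some label. That label is carried by more than $4ML$ vertices of the overlap, so there are more than $2ML$ disagreements. This proves the claim.

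For $a\ne b$ let
$$N_{ab}:=\sum_{\omega\in\Omega}\big|\{u\in V:\sigma^*(u)=a,\ \omega(\sigma_u(u))=b,\ d_H(\omega\circ\sigma_u,\sigma^*)\le ML\text{ on }V_u\}\big|.$$
By the claim, at most $N_{ab}$ vertices have $\sigma^*(u)=a$ and $\hat\sigma(u)=\omega_0(b)$. The posterior is almost surely invariant under $\Omega$, so each $\omega\circ\sigma_u$ is again a posterior sample. The Mecke equation and Proposition 15 give
$$\mathbb EN_{ab}\le n^{1-\min\{2,\lambda\Gamma_{ab}\}+o(1)}.$$

Such a vertex has $f(\hat\sigma(u))\ne f(\omega_0(\sigma^*(u)))$ only if $f(\omega_0(a))\ne f(\omega_0(b))$. In that case $\Gamma_{ab}=\Gamma_{\omega_0(a)\omega_0(b)}\ge\Gamma(f)$. So whp
$$\operatorname{err}_f(f\circ\hat\sigma)\le\sum_{a\ne b:\ \Gamma_{ab}\ge\Gamma(f)}N_{ab}.$$
Markov's inequality gives the stated bound if $\lambda\Gamma(f)\le1$. If $\lambda\Gamma(f)>1$, it shows that the sum is zero whp. ∎

## Appendix E. Impossibility

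Write $V$ as the union of two independent Poisson processes, of intensities $1$ and $\lambda_n:=\lambda L-1$. Call the points of the first process *probes*. Given $\rho>0$, call a probe *isolated* if no other probe lies within distance $2\rho$. The *ball model* is the GHCM on a Poisson process of intensity $\lambda_n$ in $B_\rho$, together with a vertex $o$ at the origin.

**Lemma 18.** *There is $c_\rho>0$ such that whp at least $c_\rho n/L$ probes are isolated. Given the locations of the probes, the labeled graphs in the balls of radius $\rho$ around the isolated probes are independent copies of the ball model.*

*Proof.* Pack $\Theta(n/L)$ disjoint balls of radius $3\rho$ into the torus. Independently and with constant probability, each contains exactly one probe, lying within distance $\rho$ of its center. Such a probe is isolated. The second claim holds because the balls of radius $\rho$ around isolated probes are disjoint and contain no other probe. ∎

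Fix a disguise $U$, and take $\rho>2r$ such that $U_x=\Delta$ for $\|x\|>\rho-r$. In the ball model, let the *observation* consist of all locations, all weights, and the labels of the vertices outside $B_{\rho-r}$. Let $\mathbb Q_a$ be its distribution given $\sigma^*(o)=a$.

**Lemma 19.** *For $a\ne b$ we have $\|\mathbb Q_a\wedge\mathbb Q_b\|\ge n^{-\lambda J_{ab}(U)-o(1)}$.*

*Proof.* Let $x,y$ satisfy (2), let $(C,C')$ be a class of $U_x$, and let $(E,E')$ be a class of $U_y$. We first show that
$$\text{the distributions }P_{cj}(x-y)\text{ with }(c,j)\in(C\times E)\cup(C'\times E')\text{ all coincide}.\tag{8}$$
Fix $(j,j')\in U_y$. Attach $P_{cj}(x-y)$ to each left vertex $c$, and $P_{c'j'}(x-y)$ to each right vertex $c'$. By (2), these agree across every edge of $U_x$, so they are constant on $(C,C')$. Hence, on each of $C\times E$ and $C'\times E'$, the distribution does not depend on its first label. By symmetry it does not depend on its second label. Finally, (2) identifies the two constants.

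Now mark the vertices $v\ne o$.

- When $\sigma^*(o)=a$, give $v$ the mark $((C,C'),X_{ov})$ if $\sigma^*(v)\in C$ for a class $(C,C')$ of $U_v$. Otherwise give it the mark $\partial$.
- When $\sigma^*(o)=b$, give $v$ the mark $((C,C'),X_{ov})$ if $\sigma^*(v)\in C'$ for a class $(C,C')$ of $U_v$. Otherwise give it a different mark $\partial'$.

This yields two marked Poisson processes, with distributions $\Pi_a$ and $\Pi_b$. The measure $\Pi_a\wedge\Pi_b$ is carried by the configurations that contain neither $\partial$ nor $\partial'$.

Given such a configuration, the observation has the same distribution in both cases. Indeed, the locations and the weights $X_{ov}$ are recorded. Outside $B_{\rho-r}$ the class determines the label. By (8), the remaining weights are independent, and their distributions depend only on locations and classes. It follows that $\|\mathbb Q_a\wedge\mathbb Q_b\|\ge\|\Pi_a\wedge\Pi_b\|$.

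Let $\Pi^1_a,\Pi^1_b$ be the same marked processes with intensity $1$ in place of $\lambda_n$. Summing over the number of points gives
$$\phi_t(\Pi^1_a,\Pi^1_b)=\sum_{i\ge0}\frac{e^{-|B_\rho|}}{i!}\Big(\int_{B_\rho}\Psi^{ab}_t(U_x,x)\,dx\Big)^i\ge e^{-J_{ab}(U)}.$$
We obtain $\Pi_a$ and $\Pi_b$ from $\lceil\lambda_n\rceil$ independent copies of $\Pi^1_a$ and $\Pi^1_b$ by superposition and thinning. This cannot decrease the overlap, so Lemma 11 completes the proof. ∎

*Proof of Theorem 5.* We may assume that $\epsilon<1-\lambda\Gamma(f)$. For each $\omega\in\Omega$, the pair $(G,\omega\circ\sigma^*)$ has the same distribution as $(G,\sigma^*)$. By a union bound over $\Omega$, it suffices to bound from below the number of $v$ with $\hat f(v)\ne f(\sigma^*(v))$.

Choose $a,b$ with $f(a)\ne f(b)$ and a disguise $U$ with $\lambda J_{ab}(U)\le\lambda\Gamma(f)+\epsilon/2$. Take $\rho$ as above. Reveal to the estimator which vertices are probes. Also reveal the label of every vertex at distance greater than $\rho-r$ from all isolated probes.

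Weights at distance greater than $r$ carry no information. So the posterior factorizes over the isolated probes, and the factor at a probe $u$ depends only on the observation in its ball. Let $e_u$ be the smaller of the posterior probabilities of $\sigma^*(u)=a$ and $\sigma^*(u)=b$.

Given the revealed data and $\hat f$, the errors at the isolated probes are independent, and the error at $u$ has probability at least $e_u$. Given the locations of the probes, the $e_u$ are i.i.d. with mean at least $\pi_{\min}\|\mathbb Q_a\wedge\mathbb Q_b\|$.

On the event of Lemma 18, the number of errors therefore stochastically dominates a binomial variable. By Lemma 19, its mean is at least $n^{1-\lambda\Gamma(f)-\epsilon/2-o(1)}$. This tends to infinity, and Chebyshev's inequality finishes the proof. ∎

## Appendix F. Evaluation of the divergence

*Proof of Theorem 6.* The disguise $U\equiv\Delta$ has cost $\mathrm{CH}_{ab}$, which gives the upper bound.

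Let $U$ be any disguise, and consider the bounded set $O:=\{x:U_x\not\subseteq\Delta\}$. If $|O|=0$, then $J_{ab}(U)\ge\mathrm{CH}_{ab}$ by Lemma 10. Otherwise let $s_-\le s_+$ be the essential infimum and supremum of the first coordinate on $O$.

Given $\epsilon>0$, choose a typical $x\in O$ with $x_1<s_-+\epsilon$, and choose $(c,c')\in U_x$ with $c\ne c'$. For a.e. $y$ with $y_1<s_-$ we have $U_y\subseteq\Delta$. Moreover, $(j,j)\in U_y$ forces $P_{cj}(x-y)=P_{c'j}(x-y)$. Thus
$$1-\Psi^{ab}_t(U_y,y)\ge1-\psi_t(U_y)\ge\sum_j\pi_j\mathbf 1\{P_{cj}(x-y)\ne P_{c'j}(x-y)\}.$$
By radial symmetry, the integral over $\{y_1<s_-\}$ is at least $w_{cc'}/2-\epsilon(2r)^{d-1}$. The same argument applies to the disjoint half-space $\{y_1>s_+\}$. Letting $\epsilon\to0$ gives $J_{ab}(U)\ge w_{\min}$. ∎

*Proof of Theorem 8.* The argument is the same for both signs, so we treat $\Gamma_{0+}$. Theorem 6 gives $\Gamma_{0+}\le|B_r|D$.

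Let $U$ equal $\{+,-\}^2$ on $B_r$, $\{(+,+),(-,-)\}$ on $B_{2r}\setminus B_r$, and $\Delta$ elsewhere. This field is consistent, because the distribution between two signs does not depend on the signs, and $(0,0)$ occurs only at distance greater than $r$ from $B_r$. The even mixture of $\operatorname{Ber}(p)$ and $\operatorname{Ber}(1-p)$ is $\operatorname{Ber}(\frac12)$, so $\Psi^{0+}_t(U_x,x)=1-\alpha$ throughout $B_{2r}$. Hence $\Gamma_{0+}\le2^d\alpha|B_r|$.

For the lower bound, let $U$ be any disguise. Call a label pair *mixed* if exactly one of its entries is $0$.

**Case 1.** Mixed pairs occur on a set $O$ of positive measure. Within distance $r$, we have $P_{cj}\ne\operatorname{Ber}(\frac12)$ precisely when exactly one of $c,j$ is $0$. So a mixed pair and an unmixed pair within distance $r$ violate (2). Hence $U_y=\emptyset$ for a.e. $y\notin O$ within distance $r$ of a given typical point of $O$. Take points near the two extremes of $O$, as in the previous proof. This shows that $U_y=\emptyset$ on a set of volume at least $|B_r|$. Therefore $J_{0+}(U)\ge|B_r|\ge|B_r|D$.

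**Case 2.** Mixed pairs occur only on a null set. Put
$$A:=\{x:(+,-)\in U_x\text{ or }(-,+)\in U_x\},\qquad E:=\{y:(0,0)\notin U_y\}.$$
If $|A|=0$, then $J_{0+}(U)\ge|B_r|D$ by Lemma 10. Suppose that $|A|>0$.

Since $P_{0+}\ne P_{0-}$, the ball of radius $r$ around a typical point of $A$ lies in $E$ up to a null set. Let $A'\subseteq A$ be a nonempty compact set of typical points. Then $A'+\operatorname{int}B_r$ is a countable union of open balls of this kind, so it lies in $E$ up to a null set. Apply the Brunn–Minkowski inequality [6],
$$|A'+\operatorname{int}B_r|^{1/d}\ge|A'|^{1/d}+|B_r|^{1/d},$$
and let $|A'|\uparrow|A|$. With $\theta:=\min\{1,|A|/|B_r|\}$ we obtain
$$|E|\ge|B_r|(1+\theta^{1/d})^d\ge|B_r|\,(1-\theta+2^d\theta).$$
The last step uses the binomial theorem and $\theta^{i/d}\ge\theta$ for $i\le d$.

The class containing $(0,0)$ contributes at most $\alpha$ to $\Psi^{0+}_t(U_x,x)$, and it is absent on $E$. The classes of signs contribute at most $1-\alpha$. On $B_r\setminus A$ they contribute at most $(1-\alpha)\varphi(t)$. Consequently
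$$\begin{aligned}\int\big(1-\Psi^{0+}_t(U_x,x)\big)dx&\ge\alpha|E|+(1-\alpha)(1-\varphi(t))(1-\theta)|B_r|\\&\ge|B_r|\Big(\theta\,2^d\alpha+(1-\theta)\big[\alpha+(1-\alpha)(1-\varphi(t))\big]\Big).\end{aligned}$$
The supremum over $t$ of the square bracket is at least $D$. Thus $J_{0+}(U)\ge|B_r|\min\{2^d\alpha,D\}$. ∎

*Proof of Proposition 9.* Choose $\theta\in(\theta_p,1)$ such that $s:=r\theta^{1/d}$ satisfies $\lambda\alpha\nu_d(r+s)^d<1$. The posterior of a labeling $\tau$ is proportional to
$$\prod_v\pi_{\tau(v)}\prod_{\substack{(u,v):\ \|u-v\|\le r\\ \tau(u)=0\ne\tau(v)}}2\,p_{0\tau(v)}(X_{uv}).$$
Let $\tau$ have the correct community $0$, and let it give each other vertex the sign that best fits its edges to community $0$, choosing $+$ in a tie. Then $\tau$ maximizes the posterior among the labelings with the correct community $0$. It suffices to show that whp $\tau$ can be strictly improved.

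Apply Lemma 18 with $\rho=2r$. For an isolated probe $u$, let $F_u$ be the event that $u+B_{r+s}$ contains no vertex of community $0$. Its probability is $n^{-\lambda\alpha\nu_d(r+s)^d+o(1)}$.

On $F_u$, modify $\tau$ as follows. Give $u$ the label $0$. Give every other $v\in u+B_s$ the sign $+$ if $X_{uv}=1$, and the sign $-$ otherwise. None of the modified vertices lies within distance $r$ of the true community $0$. So the log-posterior changes by
$$Y_u:=\log\frac{2\alpha}{1-\alpha}+\sum_{0<\|v-u\|\le s}\log(2p)+\sum_{s<\|v-u\|\le r}\log\big(2\,p_{0\tau(v)}(X_{uv})\big).$$

Given $F_u$, the weights $X_{uv}$ in this sum are independent fair coins. They are independent of $\tau$, which uses only edges incident to community $0$. By the law of large numbers, conditionally on $F_u$,
$$\frac{Y_u}{L}\to\lambda(1-\alpha)|B_r|\Big(\theta\log(2p)+\frac{1-\theta}2\log(4p(1-p))\Big)=\lambda(1-\alpha)|B_r|\,\frac{\theta-\theta_p}2\log\frac p{1-p}>0$$
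in probability.

The event $F_u\cap\{Y_u>0\}$ depends only on the labeled graph in $u+B_{2r}$, and it has probability $n^{-\lambda\alpha\nu_d(r+s)^d+o(1)}$. By Lemma 18 and the choice of $s$, whp it occurs for some isolated probe. ∎
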